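\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Pdec}{P_{\mathrm{Dec}}}
\newcommand{\Pfa}{P_{\mathrm{FA}}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\title{Learning-based Attacks on Plants with Angular States:\\
One-Step Detection of Bounded Attackers under Subexponential LWE}
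\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who reads and overwrites every signal of a control loop can learn a linear plant and then impersonate it. We show that this can be prevented when some states are angles and the attacker is computationally bounded. The plant has $m$ angles whose increments are linear in the state and the input, with random secret gains and Gaussian noise that is a sufficiently small fraction of a turn. Its inputs are unsigned integers, and their number is a large enough polynomial in $m$. The controller adds one random bit to each input and tests the empirical variance of the angle residual. Assuming subexponential hardness of learning with errors (LWE), we prove that every attacker with running time $2^{cm}$ is detected at the first step in which it changes an input or falsifies the state beyond a set tolerance, except with probability $2^{-cm}$. It does not matter how much of that time the attacker spends listening. The reason is a sharp bound: such tampering multiplies the residual variance by at least $2-\epsilon$, and the factor $2$ is attained. The detection guarantee extends to a controller that does not know the gains either, provided that the noise is inverse-polynomially small, the loop is bounded and persistently excited, and the attacker only listens during an initial period of polynomial length, in part of which each nominal input is held for two steps. No such controller exists against unbounded attackers, nor for linear Gaussian plants on Euclidean space with a Gaussian prior.
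\end{abstract}

\section{Introduction}

The feedback loops of cyber-physical systems are closed over networks, and whoever controls the network stands between the plant and its controller. Such a man-in-the-middle (MITM) can drive the plant with inputs of its own while showing the controller a plausible picture of normal operation~\cite{smith}. Dynamic watermarking exposes this attack as long as part of the control input stays hidden~\cite{mo,kumar}. When the attacker reads everything, the established remedies place a key at both ends of the loop, and use it to vary the dynamics over time~\cite{moving} or to compute authentication tags~\cite{lsb}.

Khojasteh, Khina, Franceschetti, and Javidi~\cite{source} asked whether the fixed parameters of the plant can serve as the secret. Their \emph{learning-based} attacker listens to the loop, estimates the parameters, and then simulates the plant. They bounded its probability of passing a variance test, and proposed a \emph{privacy-enhancing signal} to slow down its learning; see also~\cite{ziemann}. Later results describe a race that a patient attacker wins. For linear plants, the time for which the attacker can deceive the controller grows in proportion to the time for which it has listened~\cite{rangi}. In a finite Markov decision process, a controller without a model must train for a time proportional to the attacker's~\cite{rani}.

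Two ways out of this race were suggested in~\cite{source}. One is that a sufficiently rich nonlinearity might secure the plant. The other concerns an \emph{oblivious} controller, which knows no more about the plant than the attacker does: a well-designed privacy-enhancing signal might help the controller to learn and hinder the attacker at the same time~\cite[Sec.~V-D]{source}. We show that both ideas work against computationally bounded attackers. The only nonlinearity needed is the wrap-around of an angle.

Our \textbf{contributions} are as follows. We consider a plant with $m$ angular states that respond linearly to the state and to $n$ unsigned digital inputs. The gains are random and constant in time, the noise is Gaussian and small, and $n$ is a large enough polynomial in $m$. The positive results assume that learning with errors (LWE)~\cite{regev} is subexponentially hard and that the attacker runs in time at most $2^{cm}$. First, we prove that an attacker who replaces a randomly dithered input by \emph{any} other input cannot reconstruct the response to the original one without nearly doubling the noise variance (Theorem~\ref{thm:forge}). Second, we deduce that the variance test detects the first altered input, or the first appreciably false state reading, in the same step (Theorem~\ref{thm:main}). Both error probabilities are exponentially small in $m$ over an exponentially long horizon, and the delay does not depend on the listening time. Third, we show that an oblivious controller gains nothing from any privacy-enhancing signal if the attacker is unbounded, or if the plant is linear Gaussian on Euclidean space with a Gaussian prior (Theorem~\ref{thm:converse}). Finally, we construct a nearly white signal with which an oblivious controller identifies the angular plant in full view of the attacker, and afterwards detects tampering in one step (Theorem~\ref{thm:oblivious}). This last result needs inverse-polynomial noise, a bounded and persistently excited loop that can hold its input for two steps, and an initial period of polynomial length in which the attacker only listens.

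The plant is not asked to perform any cryptographic operation, and this is the source of the difficulty. That a noisy linear map modulo one is hard to learn from random inputs is a standard consequence of LWE. But a MITM need not learn the map. It can apply an input of its choice and use linearity to correct the answer, and corrections of this kind do exist (Example~\ref{ex:tight}). We must show that every efficient correction, linear or not, adds noise.

The closest earlier work is on authentication from noisy linear equations. Our loop is an LWE analogue of the two-round protocol of Hopper and Blum~\cite{hb}, which is secure against eavesdroppers. Later protocols resist various forms of MITM attack by changing the responder, which draws blinding vectors or applies keyed hashing~\cite{hbsharp,kiltz,lm,ckt}. The lattice-based physical unclonable function of~\cite{puf} uses a digital counter to stop chosen challenges. The guarantees of~\cite{kiltz,lm,ckt} are stronger than ours in one respect: they survive repeated failed attempts, whereas ours ends at the first alarm, when the plant is shut down. To our knowledge, MITM security of the unmodified linear responder up to the first alarm, and the sharp factor $2$, are new. Theorem~\ref{thm:oblivious} is in the spirit of covert learning~\cite{covert}, in which a learner hides what it learns from an observer of its queries.

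We use several known tools. LWE samples are encoded in binary vectors as in~\cite{blmr}. Lossy inputs and noise flooding come from~\cite{gkpv}. The smoothing of random lattices by Gaussian noise is studied in~\cite{ling,smoothing}. Hiding a short relation in a random matrix goes back to Ajtai~\cite{ajtai}, and a real-valued version appears in~\cite{brv}.

Section~\ref{s:model} describes the model. Section~\ref{s:results} treats a controller that knows the gains, and Section~\ref{s:oblivious} one that does not. Section~\ref{s:discussion} discusses limitations. The lemmas are proved in the appendices.

\subsection{Notation}

We write $\NN=\{0,1,2,\ldots\}$, $\ZZ_q=\ZZ/q\ZZ$, and $\TT=\RR/\ZZ$. Logarithms are base~2, and $\dagger$ denotes transposition. For a real vector, $\norm{\cdot}$ is the Euclidean norm. For a point of $\TT^m$, it is the norm of the shortest real representative. Equations between points of a torus are modulo one. Asymptotics are as $m\to\infty$. A quantity is \emph{negligible}, written $\negl$, if it is $2^{-\Omega(m)}$. Distances between distributions are total variation distances $d_{\mathrm{TV}}$. We repeatedly use the bound
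\begin{align}
\label{eq:shift}
d_{\mathrm{TV}}\big(\cN(a,\sigma^2 I),\,\cN(0,\sigma^2 I)\big)\le \norm{a}/\sigma ,
\end{align}
which remains true after reduction modulo one.

\section{Problem Setup}
\label{s:model}

The plant has a state $x_k\in\RR^p$, angles $\phi_k\in\TT^m$ measured in turns, and an input $\tu_k\in\NN^n$. It evolves as
\begin{subequations}
\label{eq:plant}
\begin{align}
x_{k+1}&=f(x_k,\tu_k)+w_k, \label{eq:state}\\
\phi_{k+1}&=\phi_k+Cx_k+S\tu_k+e_k \pmod 1, \label{eq:angle}
\end{align}
\end{subequations}
where the $e_k$ are i.i.d.\ $\cN(0,\sigma^2I_m)$. The map $f$ and the laws of the initial condition and of the disturbances $w_k$ are public. The main example is $f(x,u)=Ax+B(u-u^\circ)$, where $u^\circ$ is the mid-range of the converters and $A$ may be unstable. Then~\eqref{eq:plant} is a linear time-invariant plant on $\RR^p\times\TT^m$. The angles can be thought of as shaft positions or oscillator phases, which are measured but not regulated. We write $z_k=\phi_{k+1}-\phi_k$.

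The secret is $\theta=(C,S)$. It is drawn once, independently of the initial condition and of the mutually independent noise sequences. The entries of $S$ are uniform on $[0,1)$, those of $C$ are $\cN(0,(4\sigma/\delta)^2)$, and all are independent. The parameter $\delta>0$ is the tolerance to which the state will be authenticated.

As in~\cite{source}, the controller adds a privacy-enhancing signal to a nominal input:
\begin{align}
\label{eq:control}
u_k=\bar u_k+\Gamma_k .
\end{align}
The nominal input $\bar u_k\in\NN^n$ is any function of the reports received and the commands sent so far that does not involve $\theta$. The $\Gamma_k$ are independent and uniform on $\{0,1\}^n$. We call this the \emph{white} signal.

\subsection{Learning-based Attacks}

In step $k\ge0$ the attacker reads $x_k$ and reports some $y_k\in\RR^p$. It then reads the command $u_k$ and applies some $\tu_k\in\NN^n$. Finally, it reads the new state and angles, and reports an angle increment $\hat z_k\in\TT^m$. Each choice may be a randomized function of everything it has seen. The attacker \emph{listens} in step $k$ if $(y_k,\tu_k,\hat z_k)=(x_k,u_k,z_k)$. It knows the controller's algorithm and the prior of $\theta$. It need not build a model, and it need not separate learning from hijacking.

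The attacker is restricted only in its running time. An algorithm is \emph{efficient} if it runs in time $2^{cm}$, for a small constant $c>0$ supplied by the theorems. The horizon is $T\le2^{cm}$, and the nominal policy and the simulation of~\eqref{eq:state} over this horizon are always taken to be efficient. In the proofs, $c$ is chosen small enough to absorb the polynomial overhead of reductions, and to keep a sum of $2^{cm}$ negligible terms negligible. Real numbers are sampled and processed to whatever finite precision is needed; as is customary, we suppress this from the notation.

Let $\kappa$ and $\ell$ be integers and $q=2^\ell$. An \emph{LWE sample} with secret $s\in\ZZ_q^\kappa$ is a pair $(a,b)$, where $a$ is uniform on $\ZZ_q^\kappa$ and $b=a^\dagger s+\nu \bmod q$. The error $\nu$ is a rounded $\cN(0,\kappa)$ variable, truncated to $|\nu|\le\kappa$.

\begin{assum}
\label{as:lwe}
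The quantities $n$, $p$, and $1/\sigma$ are at most polynomial in $m$. There are $\kappa$ and $\ell$ with
\begin{align}
\label{eq:params}
\ell\ge 4m\log(1/\sigma),\qquad n\ge(\kappa+1)\ell ,
\end{align}
such that no algorithm running in time $q$ distinguishes, with advantage above $2^{-m}$, independent LWE samples with a common uniform secret from independent uniform elements of $\ZZ_q^{\kappa+1}$.
\end{assum}

This is a standard subexponential form of the LWE assumption; see~\cite{regev,prs} for its relation to worst-case lattice problems. Known algorithms need time $2^{\Omega(\kappa/\ell)}$, so the assumption is believed to hold for $\kappa=\ell^3$. For constant $\sigma$, this choice allows $n=O(m^4)$.

\subsection{Detection}

A controller that knows $\theta$ forms the residual
\begin{align*}
r_k=\hat z_k-Cy_k-Su_k\in\TT^m ,
\end{align*}
which equals $e_k$ when the attacker listens. It raises an alarm and shuts the plant down if
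\begin{align}
\label{eq:test}
\frac1m\norm{r_k}^2>\frac32\,\sigma^2 .
\end{align}
This is a one-sided version of the variance test of~\cite{source}, with the average taken over the angles instead of over time.

\subsection{Performance Measures}

\begin{defn}
The \emph{breach time} is
\begin{align*}
\tau=\min\{k:\ \tu_k\ne u_k \ \text{ or }\ \norm{y_k-x_k}>\delta\}.
\end{align*}
The \emph{deception probability} $\Pdec^T$ is the probability that $\tau<T$ and no alarm is raised in steps $0,\ldots,\tau$. The \emph{false-alarm probability} $\Pfa^T$ is the probability of an alarm in some step $k<T$ when the attacker always listens. Both are averaged over $\theta$.
\end{defn}

Thus the attacker succeeds if it survives a single breach, at a time of its own choosing. For the analysis we let the loop continue after an alarm, unknown to the attacker. This changes neither probability.

\section{Statement of the Results}
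\label{s:results}

Throughout this section, $\sigma\le\sigma_0$ for a small constant $\sigma_0\le1/30$. The constants $\sigma_0$ and $c$, and the constants implied by ``negligible,'' depend only on the fixed parameter $\gamma$ or $\epsilon$ of each statement.

We begin with a Pythagorean inequality on the torus, proved in Appendix~\ref{app:pyth}.

\begin{lemma}
\label{lem:pyth}
Fix $\gamma\in(0,1)$. For every $\zeta\in\TT^m$ and $\lambda\ge0$, a vector $g\sim\cN(0,\lambda^2I_m)$ satisfies
\begin{align*}
\norm{\zeta+g}^2\ge\min\big\{\norm{\zeta}^2+m\lambda^2-\gamma m\sigma^2,\ 9m\sigma^2\big\}
\end{align*}
except with negligible probability.
\end{lemma}

The next definition isolates what can be gained by listening. An algorithm requests a \emph{labeled input} by naming an offset $\bar u\in\NN^n$. It receives $u=\bar u+\Gamma$ and the label $Su+e\in\TT^m$, where $\Gamma$ is uniform on $\{0,1\}^n$ and $e\sim\cN(0,\sigma^2I_m)$ are fresh. The following lemma, proved in Appendix~\ref{app:denoise}, says that listening does not let the attacker beat the noise level at even one input of its own choice.

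\begin{lemma}
\label{lem:denoise}
Fix $\gamma\in(0,1)$. Under Assumption~\ref{as:lwe}, the following hold for every efficient algorithm with access to labeled inputs.
\begin{enumerate}
\item[(i)] Its probability of accepting changes negligibly if all labels are replaced by independent uniform points of $\TT^m$.
\item[(ii)] It has negligible probability of producing $d\in\ZZ^n\setminus\{0\}$ and $\omega\in\TT^m$ with $\norm{\omega-Sd}^2\le(1-\gamma)m\sigma^2$.
\end{enumerate}
\end{lemma}

The reductions place LWE samples in the privacy-enhancing signal. Let $G\in\ZZ^{(\kappa+1)\times n}$ be the matrix $I_{\kappa+1}\otimes(1,2,\ldots,2^{\ell-1})$ padded with zero columns. For any offset, $G(\bar u+\Gamma)\bmod q$ is a bijective function of the first $(\kappa+1)\ell$ bits of $\Gamma$. To \emph{embed} $(a,b)\in\ZZ_q^{\kappa+1}$ in an input means to choose these bits so that $Gu=(a,b)\bmod q$, and the remaining bits at random. If $(a,b)$ is uniform, then so is $\Gamma$.

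\subsection{The Cost of One Chosen Input}

A \emph{forger} first requests labeled inputs. It then names one more offset and receives $u^*=\bar u+\Gamma$ without a label. It chooses $\tu\in\NN^n$ with $\tu\ne u^*$, receives $z=S\tu+e$ with fresh noise $e$, and outputs $\hat z\in\TT^m$. A forger may also give up, which counts as failure.

\begin{theorem}
\label{thm:forge}
Fix $\epsilon\in(0,1/2)$, and let $\sigma\le\sigma_0(\epsilon)$. Under Assumption~\ref{as:lwe}, every efficient forger satisfies
\begin{align}
\label{eq:forge}
\PP\big(\norm{\hat z-Su^*}^2\le(2-\epsilon)m\sigma^2\big)=\negl .
\end{align}
\end{theorem}

The proof shows that a successful forger must, in effect, add a correction to $\pm z$, and that the correction must be more accurate than Lemma~\ref{lem:denoise} permits. It uses the following equidistribution result, proved in Appendix~\ref{app:equi}. Let $R=2^{\lfloor\ell/30\rfloor}$, so that $1/R$ is negligible. Call $\eta_1\in\TT$ \emph{generic} if $\norm{j\eta_1}>R^{-5}$ for all integers $1\le j\le2R^4$.

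\begin{lemma}
\label{lem:equi}
Let $\eta=(\eta_1,\eta_2)\in\TT^2$ with $\eta_1$ generic. There are $V(\eta)\in\{R^{13},R^{25}\}$ and $h\in\ZZ^2$, with $h=0$ or $h_2\ne0$, that have the following property. Let $v$ be uniform on $\{0,\ldots,V(\eta)-1\}$, let $\xi$ be uniform on the group
\begin{align*}
K_h=\{\xi\in\TT^2: h_1\xi_1+h_2\xi_2=0\},
\end{align*}
and let $g\sim\cN(0,R^{-2}I_2)$ be independent of both. Then $d_{\mathrm{TV}}(v\eta+g,\ \xi+g)=O(1/R)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:forge}]
Let $\Pi$ be the probability in~\eqref{eq:forge}. Define a \emph{denoiser} as follows. It runs the forger, generates $u^*$ itself, and answers the chosen input with a uniform $z\in\TT^m$. It then draws a uniform sign $j$ and outputs
\begin{align*}
d=u^*-j\tu,\qquad \omega=\hat z-jz .
\end{align*}
Here $d\ne0$, because $u^*$ and $\tu$ are distinct and nonnegative. The denoiser \emph{wins} if $\norm{\omega-Sd}^2\le(1-\epsilon/2)m\sigma^2$. By Lemma~\ref{lem:denoise}(ii), it wins with negligible probability. We show that it wins with probability at least $\Pi/2-\negl$.

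\emph{Step 1: Lossy inputs.} Modify both experiments by embedding a fresh LWE sample, with a common uniform secret $s$, in every labeled input. The bits of $u^*$ remain uniform. An algorithm that is given the samples and draws $S$ itself can run either experiment and decide its outcome. By Assumption~\ref{as:lwe}, both success probabilities change negligibly, so we work with the modified experiments from now on. Put
\begin{align*}
t=G^\dagger(-s,1)/q\in\TT^n,\qquad \eta=(\eta_1,\eta_2)=(t^\dagger u^*,\ t^\dagger\tu)\in\TT^2 .
\end{align*}
Every labeled input satisfies $\norm{t^\dagger u}\le\kappa/q$. On the other hand, $\eta_1$ is uniform on the multiples of $1/q$. Hence $\PP(\norm{j\eta_1}\le R^{-5})\le 2R^{-5}+j/q$, and $\eta_1$ is generic except with probability $O(1/R)$.

\emph{Step 2: A hidden part of $S$.} Fix $V\in\{R^{13},R^{25}\}$. We may generate the secret as
\begin{align*}
S=S_0+vt^\dagger ,
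\end{align*}
where $S_0$ is uniform on $\TT^{m\times n}$, $v$ is uniform on $\{0,\ldots,V-1\}^m$, and $S_0,v,s$ are independent. This leaves the joint law of $(S,s)$ unchanged. Replace each label $Su+e$ by $S_0u+e$. By~\eqref{eq:shift}, this costs at most $V\sqrt m\,\kappa/(q\sigma)$ per label, which is negligible because $q\ge R^{30}$.

Let $\cH$ consist of $S_0$, $t$, and the forger's view up to and including its choice of $\tu$. After the replacement, $\cH$ is independent of $v$, its law does not depend on $V$, and
\begin{align}
\label{eq:pair}
Su^*=S_0u^*+v\eta_1,\qquad z=S_0\tu+v\eta_2+e .
\end{align}
Let $\Pi_V(\cH)$ be the conditional probability of success given $\cH$. For either value of $V$ and any event $E$ determined by $\eta$, the probability that $E$ occurs and the forger succeeds in the experiment of Step~1 is $\EE[1_E\,\Pi_V(\cH)]$ up to a negligible error. Apply this to the two events on which $\eta_1$ is generic and $V(\eta)$ takes a given value. We obtain
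\begin{align}
\label{eq:split}
\Pi\le\EE\big[1_{\{\eta_1\text{ generic}\}}\,\Pi_{V(\eta)}(\cH)\big]+\negl .
\end{align}

\emph{Step 3: Passing to a group.} Fix $\cH$ with $\eta_1$ generic, and take $V(\eta)$ and $h$ from Lemma~\ref{lem:equi}. Add independent $\cN(0,R^{-2}I_m)$ vectors to the two quantities in~\eqref{eq:pair}. The target $Su^*$ moves by at most $\sigma$, except with negligible probability. By~\eqref{eq:shift}, the law of $z$ given $v$ changes negligibly. Apply Lemma~\ref{lem:equi} to each of the $m$ independent coordinates, and then remove the added vectors in the same way. It follows that, for large $m$, $\Pi_{V(\eta)}(\cH)$ is at most $\negl$ plus the probability that
\begin{align}
\label{eq:ideal}
\norm{\hat z-S_0u^*-\xi^*}^2\le(2-3\epsilon/4)m\sigma^2
\quad\text{when the forger receives}\quad z=S_0\tu+\tilde\xi+e .
\end{align}
Here the pairs $(\xi^*_i,\tilde\xi_i)$, $i=1,\ldots,m$, are independent and uniform on $K_h$.

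\emph{Step 4: Only translations succeed.} Suppose first that $|h_1|\ne1$. Let $k=|h_1|$ if $h_1\ne0$, and $k=2$ otherwise. Since $(1/k,0)\in K_h$, we may add to each $\xi^*_i$ an independent uniform multiple of $1/k$ without changing any distribution. An arc of length $1/5$ contains at most half of any $k\ge2$ equally spaced points of $\TT$. Thus, given all other variables, the coordinates of the error in~\eqref{eq:ideal} exceed $1/10$ independently, each with probability at least $1/2$. Except with negligible probability, at least $m/4$ of them do. The squared error is then at least $m/400>2m\sigma^2$, and~\eqref{eq:ideal} fails.

Suppose now that $|h_1|=1$. Then $K_h=\{(j\xi,\xi):\xi\in\TT\}$, where $j=-h_1h_2\ne0$. So $\tilde\xi$ is uniform, and therefore $z$ is uniform and \emph{independent of $e$}. Substituting $\xi^*=j(z-S_0\tu-e)$, the error in~\eqref{eq:ideal} becomes
\begin{align*}
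\zeta+je,\qquad\text{where }\ \zeta=\hat z-jz-S_0(u^*-j\tu).
\end{align*}
The vector $\zeta$ is independent of $e$. By Lemma~\ref{lem:pyth} with $\gamma=\epsilon/4$, the event~\eqref{eq:ideal} implies, except with negligible probability, that
\begin{align*}
\norm{\zeta}^2+j^2m\sigma^2\le(2-\epsilon/2)m\sigma^2 .
\end{align*}
This forces $j=\pm1$ and $\norm{\zeta}^2\le(1-\epsilon/2)m\sigma^2$.

Finally, the history $\cH$ followed by a uniform $z$ is exactly the denoiser's experiment of Step~1 with secret $S_0$. The denoiser guesses $j$ with probability $1/2$. By~\eqref{eq:split}, it wins with probability at least $\Pi/2-\negl$.
\end{proof}

\subsection{Upper Bound on the Deception Probability}

We now return to the closed loop.

\begin{theorem}
\label{thm:main}
For every $\epsilon\in(0,1/2)$ there are $\sigma_0,c>0$ such that the following holds for all large $m$. Consider the plant~\eqref{eq:plant} with $\sigma\le\sigma_0$ under the control~\eqref{eq:control}, and let Assumption~\ref{as:lwe} hold. For every efficient attacker and every $T\le2^{cm}$,
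\begin{align}
\label{eq:main}
\PP\big(\tau<T,\ \norm{r_\tau}^2\le(2-\epsilon)m\sigma^2\big)\le2^{-cm}.
\end{align}
Moreover, the variance test~\eqref{eq:test} has $\Pdec^T\le2^{-cm}$ and $\Pfa^T\le2^{-cm}$.
\end{theorem}

\begin{proof}
\emph{An altered input.} Fix $k<T$ and construct a forger. It draws $C$ and simulates the attacker, the nominal policy, and~\eqref{eq:state}. In each step $i<k$ it requests a labeled input with offset $\bar u_i$, and adds $Cx_i$ to the label to obtain $z_i$. In step $k$ it uses $u^*$ as the command. It gives up unless $\tau=k$ and $\tu_k\ne u_k$. Otherwise it submits $\tu_k$, adds $Cx_k$ to the answer to obtain $z_k$, and outputs $\hat z_k-Cy_k$. The simulation is exact, and the forger's error is $r_k$. By Theorem~\ref{thm:forge} and a union bound over $k$, the part of the event in~\eqref{eq:main} with $\tu_\tau\ne u_\tau$ is negligible.

\emph{A false state.} In the remaining part, $\tu_i=u_i$ for all $i\le\tau$, and $\norm{x_\tau-y_\tau}>\delta$. Then
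\begin{align*}
r_\tau=(\hat z_\tau-z_\tau)+C(x_\tau-y_\tau)+e_\tau .
\end{align*}
Except with negligible probability, $\norm{e_k}\le\frac32\sigma\sqrt m$ for all $k<T$. In that case $\norm{r_\tau}^2\le2m\sigma^2$ implies
\begin{align}
\label{eq:sensor}
\norm{(\hat z_\tau-z_\tau)+C(x_\tau-y_\tau)}<3\sigma\sqrt m .
\end{align}
An algorithm that draws $C$ and simulates the loop from labeled inputs can decide whether the first breach is of this kind and satisfies~\eqref{eq:sensor}. By Lemma~\ref{lem:denoise}(i), we may make the labels uniform. The $z_i$ are then uniform, and the whole run is independent of $C$. Given the run, $C(x_\tau-y_\tau)$ is $\cN(0,\lambda^2I_m)$ with $\lambda>4\sigma$. By Lemma~\ref{lem:pyth}, \eqref{eq:sensor} has negligible probability.

This proves~\eqref{eq:main}, and with it the bound on $\Pdec^T$. The bound on $\Pfa^T$ follows from the chi-squared tail bound and a union bound over time.
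\end{proof}

\begin{exmp}
\label{ex:tight}
The factor $2$ cannot be increased. Let $x_0=0$. The attacker listens in step $0$. In step $1$ it applies $\tu_1=u_1+u_0$ and reports $y_1=x_1$ and $\hat z_1=z_1-z_0$. This is a breach unless $u_0=0$, and $r_1=e_1-e_0$. Hence $\norm{r_1}^2\le(2+\epsilon)m\sigma^2$ except with negligible probability. A test with threshold $(2+\epsilon)\sigma^2$ is therefore deceived after one step of listening, whereas a test with threshold $(2-\epsilon)\sigma^2$ withstands $2^{cm}$ steps.
\end{exmp}

\begin{remark}
Except with probability $2^{-cm}$, until the step in which the alarm is raised the plant runs under its nominal policy, with a sensor error of at most $\delta$ and a dither of one quantization level. At most one malicious input reaches the plant. Unlike a watermark, the dither is public as soon as it is sent.
\end{remark}

\begin{remark}
\label{rem:frames}
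Theorem~\ref{thm:main} also applies, with a longer delay, to plants with few inputs, such as the scalar plant of~\cite{source} with a digital actuator. Group $n$ samples into a frame, and let $x_k,y_k,u_k,\tu_k$ be the stacked signals of frame $k$. Suppose that $z_k=Cx_k+S\tu_k+e_k \bmod 1$ is measured once per frame; this is a bank of $m$ time-invariant filters with $n$ taps and a modulo readout. The only change in the proofs is that the entries of the offset are now named one at a time. The embedding still works, since bit $i$ of $\sum_l 2^lu_l$ is determined by $u_0,\ldots,u_i$ and flips with the parity of $u_i$. The breach is detected at the end of its frame.
\end{remark}

\section{Extension to an Oblivious Controller}
\label{s:oblivious}

A controller is \emph{oblivious} if its commands and alarms depend only on the reports and on private randomness that is independent of the plant. It sees no signal that the attacker does not see.

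\subsection{Lower Bound on the Deception Probability}

We first record that private randomness gives no statistical advantage. The argument is the familiar fact that a posterior does not depend on how the experiment was designed.

\begin{theorem}
\label{thm:converse}
Consider a fully observed plant whose transition density depends on a random parameter $\theta$, and any oblivious controller. For every $L<T$, a computationally unbounded attacker can listen for $L$ steps and then apply arbitrary inputs, while the controller's view, averaged over $\theta$, keeps its attack-free law. Hence $\Pdec^T\ge1-\Pfa^T$. For a linear plant on $\RR^p$ with Gaussian disturbances and a Gaussian prior on its gains, this attack takes polynomial time.
\end{theorem}

\begin{proof}
In the joint law of $\theta$, the controller's randomness, and the record of the first $L$ steps, $\theta$ enters only through its prior and the transition densities. These factors do not involve the controller's randomness. The two are therefore conditionally independent given the record. The attacker draws $\theta'$ from the posterior of $\theta$ given the record, and from then on reports a simulation of the plant with parameter $\theta'$. Jointly with the record and the controller's randomness, $\theta'$ has the same law as $\theta$, which proves the first claim. In the linear Gaussian case the posterior is Gaussian, and its mean and covariance are given by regularized least squares.
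\end{proof}

\subsection{Privacy-enhancing Signal}

Against bounded attackers, the angular plant behaves differently. The controller hides short integer relations in $\Gamma_k$, and each relation reveals one column of $S$ to whoever knows it.

Let $N=2n^5$. Divide the first $2nN$ steps into $n$ batches, each made of $N$ pairs of consecutive steps. For batch $i$, the controller privately draws $\rho\in\{0,\pm1\}^N$, uniformly among the vectors with exactly $N/2$ nonzero entries. Write $k_j$ for the first step of the $j$th pair. The bits of the batch are drawn in advance, uniformly subject to
\begin{align}
\label{eq:relation}
\sum_{j=1}^N\rho_j\,(\Gamma_{k_j}-\Gamma_{k_j+1})=\iota_i ,
\end{align}
where $\iota_i$ is the $i$th unit vector of $\ZZ^n$. Rejection sampling, one coordinate at a time, does this in expected polynomial time. After the last batch the signal is white. We call this the \emph{planted} signal. The next lemma is proved in Appendix~\ref{app:plant}.

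\begin{lemma}
\label{lem:plant}
The density $F$ of the planted signal with respect to the white signal satisfies $\EE_{\mathrm{white}}[F^2]=1+O(n^{-1/2})$.
\end{lemma}

In particular, the two signals are at distance $o(1)$. As in~\cite[Def.~3]{source}, identification requires persistent excitation. Write $\chi_k=(x_k,u_k)\in\RR^{p+n}$.

\begin{assum}
\label{as:loop}
The nominal policy has $\bar u_{2j+1}=\bar u_{2j}$ during the first $2nN$ steps. There is an $X\ge m+n+p$, polynomial in $m$, with $L_0=\lceil10^4X^8\rceil<T$, such that the attack-free loop with the white signal satisfies
\begin{align}
\label{eq:pe}
\max_{k<T}\norm{\chi_k}\le X,\qquad \sum_{k<L_0}\chi_k\chi_k^\dagger\succeq\frac{L_0}{X}\,I
\end{align}
with probability at least $1-2^{-m}$.
\end{assum}

\begin{theorem}
\label{thm:oblivious}
There is a $c>0$ such that the following holds for all large $m$. Let Assumptions~\ref{as:lwe} and~\ref{as:loop} hold, with $\delta\le1$, $\sigma\le\delta X^{-10}$, and $T\le2^{cm}$. Then an oblivious controller that uses the planted signal and a polynomial-time detector achieves
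\begin{align*}
\Pdec^T\le2^{-cm},\qquad\Pfa^T\le2^{-cm}
\end{align*}
against every efficient attacker that only listens during the first $L_0$ steps.
\end{theorem}

\begin{proof}
\emph{The detector.} From batch $i$ the controller computes $\sum_j\rho_j(\hat z_{k_j}-\hat z_{k_j+1})\in\TT^m$, and takes it as column $i$ of a matrix $\hat S$. For $k<L_0$, it lifts $\hat z_k-\hat Su_k$ to $[-\frac12,\frac12)^m$. It regresses these vectors on $(y_k,u_k)$ by least squares, obtaining coefficients $(\hat C,\hat D)$. From step $L_0$ on, it raises an alarm if $\norm{(y_k,u_k)}>X$, or if
\begin{align*}
\hat r_k=\hat z_k-\hat Cy_k-(\hat S+\hat D)u_k
\end{align*}
satisfies $\norm{\hat r_k}^2>\frac32m\sigma^2$.

\emph{A good event.} Let $\mathcal G$ be the event that the following hold: $\norm{\chi_k}\le X$ for $k<L_0$; the Gram bound in~\eqref{eq:pe}; every row of $C$ has norm at most $(4\sigma/\delta)(\sqrt p+\sqrt m)$; every entry of $e_k$, $k<L_0$, is at most $\sigma\sqrt m$ in absolute value; and every entry of $\sum_{k<L_0}e_k\chi_k^\dagger$ is at most $\sigma X\sqrt{mL_0}$ in absolute value. Under the white signal, $\mathcal G$ fails with negligible probability, by Assumption~\ref{as:loop} and Gaussian tail bounds. For the last condition, stop the sum when $\norm{\chi_k}>X$. Each entry is then a martingale with conditionally Gaussian increments of variance at most $\sigma^2X^2$.

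\emph{Accuracy.} Suppose that $\mathcal G$ and the relations~\eqref{eq:relation} hold. For $k<L_0$ and large $m$, each entry of $Cx_k+e_k$ is at most $\beta=\sigma X^2/\delta$ in absolute value. The nominal input cancels within each pair. By~\eqref{eq:relation}, therefore, $S=\hat S+D$ modulo one, for a real matrix $D$ with entries of size at most $N\beta$. Hence
\begin{align*}
z_k-\hat Su_k=Cx_k+Du_k+e_k \pmod 1 .
\end{align*}
The entries on the right have size at most $\beta(1+N\sqrt n\,X)\le3\beta X^{6.5}<1/2$. So the lifted vectors equal the right-hand side over the reals, and the least-squares error is
\begin{align*}
(\hat C-C,\ \hat D-D)=\Big(\sum_{k<L_0}e_k\chi_k^\dagger\Big)\Big(\sum_{k<L_0}\chi_k\chi_k^\dagger\Big)^{-1}.
\end{align*}
Each row has norm at most $\sigma X^2\sqrt{m(n+p)/L_0}\le\sigma/(100X)$. Consequently $\norm{\hat r_k-r_k}\le\sigma\sqrt m/100$ whenever $\norm{(y_k,u_k)}\le X$.

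\emph{Error probabilities.} It follows that deception is contained in the event
\begin{align*}
\mathcal G^c\cup\{\tau<T,\ \norm{r_\tau}^2\le1.6\,m\sigma^2\},
\end{align*}
and that a false alarm is contained in
\begin{align*}
\mathcal G^c\cup\{\norm{\chi_k}>X\ \text{or}\ \norm{e_k}^2>1.4\,m\sigma^2\ \text{for some }k<T\}.
\end{align*}
Under the white signal both events are negligible, the first by Theorem~\ref{thm:main} with $\epsilon=2/5$. Neither event involves the vectors $\rho$, and the loop, continued after alarms, depends on these vectors only through the signal. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:plant}, any such event $E$ satisfies $\PP_{\mathrm{planted}}(E)\le\sqrt{2\,\PP_{\mathrm{white}}(E)}$ for large $m$. Both probabilities are therefore negligible under the planted signal as well.
\end{proof}

\begin{remark}
Some attack-free period is necessary, since an attacker that is active from step $0$ can simulate a plant drawn from the prior. Its length $L_0$ is polynomial in $m$, although the attacker observes all of it and may go on listening for exponentially long. The contrast with the last part of Theorem~\ref{thm:converse} is not due to the prior: entries of $S$ with law $\cN(0,m)$ are uniform modulo one up to a negligible error.
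\end{remark}

\section{Discussion and Future Work}
\label{s:discussion}

\subsection{Size of the Parameters}

The results are asymptotic, and we have not optimized the polynomials. They need many inputs, or long frames as in Remark~\ref{rem:frames}. The noise level and the initial period in Theorem~\ref{thm:oblivious} are far from practical. We do not know whether an oblivious controller can succeed at constant $\sigma$, or whether LWE with a polynomial modulus suffices for the factor $2$.

\subsection{Operation after an Alarm}

Security rests on the attacker never getting to experiment with the plant. An attacker with unsupervised access can identify $S$ by applying inputs of its choice, and repeated restarts after alarms may leak $S$ in the same way. We claim nothing beyond the first alarm, and we do not address an attacker whose only aim is to cause a shutdown.

\subsection{Further Future Directions}

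The inputs in~\eqref{eq:plant} are unsigned integers. Signs matter, because reflecting both the input and the response leaves the law of a linear responder unchanged. Analog inputs would also allow modifications too small to be seen in one step, which our proof does not cover. It would also be interesting to allow nominal policies that depend on the secret gains, and to replace the uniform prior by one that models manufacturing tolerances.

\appendices

\section{Proof of Lemma~\ref{lem:pyth}}
\label{app:pyth}

If $\lambda>4\sigma$, write $g$ as the sum of an $\cN(0,16\sigma^2I_m)$ vector and an independent remainder, and absorb the remainder into $\zeta$. The case $\lambda=4\sigma$ then gives the lower bound $9m\sigma^2$. So assume $\lambda\le4\sigma$. All bounds on $g$ below hold except with negligible probability.

We have $\norm{g}\le5\sigma\sqrt m$. If $\norm{\zeta}>8\sigma\sqrt m$, the triangle inequality finishes the proof. Otherwise, identify $\zeta$ with its shortest real representative. Gaussian and chi-squared tail bounds give
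\begin{align}
\label{eq:euclid}
\sum_i(\zeta_i+g_i)^2\ge\norm{\zeta}^2+m\lambda^2-\gamma m\sigma^2/2 .
\end{align}
Reduction modulo one affects only the coordinates in $J=\{i:|\zeta_i+g_i|>1/2\}$. The sum in~\eqref{eq:euclid} is at most $169m\sigma^2$, so $|J|\le676\sigma_0^2m$.

Let $\gamma'=\gamma/72$. For a fixed set $J'$, the Chernoff bound shows that the restriction $g_{J'}$ has norm above $\gamma'\sigma\sqrt m$ with probability at most $2^{|J'|/2}\exp(-\gamma'^2m/64)$. If $\sigma_0$ is small, a union bound over all sets of size at most $676\sigma_0^2m$ gives $\norm{g_J}\le\gamma'\sigma\sqrt m$. The real norm and the torus norm of $(\zeta+g)_J$ both lie within $\norm{g_J}$ of $\norm{\zeta_J}$. Their squares thus differ by at most $4\norm{g_J}(\norm{\zeta}+\norm{g_J})\le36\gamma'm\sigma^2=\gamma m\sigma^2/2$. Together with~\eqref{eq:euclid}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:denoise}}
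\label{app:denoise}

We construct a closed curve in $\TT^m$ that fills the torus when blurred by noise of variance $\sigma^2$, but whose neighborhood of slightly smaller radius has negligible volume. Let $\alpha=\gamma/8$, and choose a prime $P\in[P_0,2P_0]$, where
\begin{align*}
P_0=(2\pi\ee\sigma^2)^{-m/2}\,\ee^{2\alpha m}.
\end{align*}
For large $m$, we have $2^m/\sigma\le P\le\sigma^{-m}\le q^{1/4}$, the last by~\eqref{eq:params}. Let $v$ be uniform on $\{0,\ldots,P-1\}^m$, and let $\Lambda=\{\beta v:\beta\in\TT\}$.

\subsection{The neighborhood of the curve is small}

The curve has length at most $P\sqrt m$. Equally spaced values of $\beta$ give a set $\Lambda'$ of at most $P\sqrt m/\sigma+1$ points that comes within $\sigma$ of every point of $\Lambda$. Let $W$ be the set of points within $\sigma(\sqrt{(1-\gamma)m}+1)$ of $\Lambda'$. It contains every point within $\sigma\sqrt{(1-\gamma)m}$ of $\Lambda$, and membership in it can be decided in time $q^{1/2}$. A ball of radius $r$ has volume at most $(2\pi\ee r^2/m)^{m/2}$. Hence, for every $v$,
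\begin{align}
\label{eq:volume}
\mathrm{vol}(W)\le\exp\big((2\alpha-\gamma/2)m+O(\sqrt m)\big)=\negl .
\end{align}

\subsection{The blurred curve is uniform}

Let $\beta$ be uniform on $\TT$ and $e\sim\cN(0,\sigma^2I_m)$. Let $\Delta(v)$ be the distance of $\beta v+e$ from the uniform law on $\TT^m$, given $v$. We claim that
\begin{align}
\label{eq:smooth}
\EE[\Delta(v)]=\negl .
\end{align}
Write $\beta=j/P+\beta'$, with $j$ uniform on $\{0,\ldots,P-1\}$ and $\beta'\in[0,1/P)$ independent of $j$. Adding $\beta'v$ cannot increase the distance from uniform, so it suffices to treat $jv/P+e$.

Let $\psi_0$ be the density of $e$ on $\RR^m$, set to zero where $\norm{x}^2<(1-\alpha)m\sigma^2$. This removes a negligible mass, and
\begin{align*}
\psi_0(x)\le(2\pi\ee\sigma^2)^{-m/2}\,\ee^{\alpha m}\exp\big(-\alpha\norm{x}^2/(2\sigma^2)\big).
\end{align*}
Let $\psi(x)=\sum_{k\in\ZZ^m}\psi_0(x+k)$. If $\sigma_0$ is small, then $\sum_{k\in\ZZ}\exp(-\alpha(x+k)^2/(2\sigma^2))\le\ee^{\alpha/2}$ for all real $x$. Therefore $\sup\psi\le P\ee^{-\alpha m/2}$.

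The function $\Psi_v(x)=P^{-1}\sum_j\psi(x-jv/P)$ is within negligible $L^1$ distance of the density of $jv/P+e$, and
\begin{align*}
\int_{\TT^m}\Psi_v^2=\frac1P\sum_{j=0}^{P-1}\int_{\TT^m}\psi(x)\,\psi(x+jv/P)\,dx .
\end{align*}
The term $j=0$ contributes at most $\ee^{-\alpha m/2}$. For $j\ne0$, the integral is at most the density of $\cN(0,2\sigma^2I_m)$ modulo one at the point $jv/P$. Since $P$ is prime, this point is uniform on the grid $(P^{-1}\ZZ/\ZZ)^m$. By the Fourier series of that density, its average over the grid is
\begin{align*}
\sum_{k\in P\ZZ^m}\exp(-4\pi^2\sigma^2\norm{k}^2)=1+\negl .
\end{align*}
So $\EE\int\Psi_v^2\le1+\negl$, while $\int\Psi_v=1-\negl$. Thus $\EE\int(\Psi_v-1)^2$ is negligible, and~\eqref{eq:smooth} follows from the Cauchy--Schwarz inequality.

\subsection{The reduction}

We are given pairs $(a,b)$ that are either LWE samples with secret $s$ or uniform. Draw $v$ as above and a uniform $S_0\in\TT^{m\times n}$. Answer each request by taking a new pair $(a,b)$, embedding $(a,b')$ in $u$ with a fresh uniform $b'\in\ZZ_q$, and returning the label
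\begin{align*}
S_0u+(b/q)\,v+e .
\end{align*}
In both cases $\Gamma$ is exactly uniform.

Suppose that the pairs are LWE samples. Put $t=G^\dagger(s,0)/q$ and $S=S_0+vt^\dagger$, which is uniform. The label equals $Su+(\nu/q)v+e$. By~\eqref{eq:shift}, it is within distance $P\sqrt m\,\kappa/(q\sigma)=\negl$ of a true label for $S$.

Suppose that the pairs are uniform. Then $b/q$ is independent of $u$, and can be coupled to within $1/q$ of a uniform $\beta\in\TT$. Given $u$, $v$, $S_0$, and the past, the label is within distance $\Delta(v)+P\sqrt m/(q\sigma)$ of uniform. By~\eqref{eq:smooth}, up to a negligible error all labels are uniform, and the algorithm's view is independent of $(S_0,v)$.

Part~(i) now follows from Assumption~\ref{as:lwe}. For part~(ii), accept if the output satisfies $d\ne0$ and $\omega-S_0d\in W$. This distinguisher runs in time at most $q$. In the LWE case, $Sd-S_0d=(t^\dagger d)v\in\Lambda$, so it accepts whenever the algorithm succeeds. In the uniform case, $S_0d$ is uniform on $\TT^m$ given $(d,\omega,v)$, because $d$ is a nonzero integer vector. By~\eqref{eq:volume}, it then accepts with negligible probability. Assumption~\ref{as:lwe} shows that the success probability is negligible. \qed

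\section{Proof of Lemma~\ref{lem:equi}}
\label{app:equi}

For $v$ uniform on $\{0,\ldots,V-1\}$, the Fourier coefficient of $v\eta$ at $k\in\ZZ^2$ is
\begin{align*}
\varphi(k)=\frac1V\sum_{v<V}\exp(2\pi\mathrm{i}\,v\,k^\dagger\eta).
\end{align*}
It satisfies
\begin{align}
\label{eq:fourier}
|\varphi(k)|\le\frac1{2V\norm{k^\dagger\eta}},\qquad|\varphi(k)-1|\le2\pi V\norm{k^\dagger\eta}.
\end{align}
The Fourier coefficient of $\xi$ is $1$ if $k\in\ZZ h$, and $0$ otherwise. Let $\mathcal B=\{k\in\ZZ^2:|k_1|,|k_2|\le R^2\}$. It suffices to choose $V$ and $h$ so that the two coefficients differ by $O(R^{-5})$ on $\mathcal B$. Indeed, the densities of $v\eta+g$ and $\xi+g$ then differ everywhere by at most
\begin{align*}
O(R^4\cdot R^{-5})+2\sum_{k\notin\mathcal B}\exp(-2\pi^2\norm{k}^2/R^2)=O(1/R).
\end{align*}

If $\norm{k^\dagger\eta}>R^{-20}$ for every nonzero $k\in\mathcal B$, take $h=0$ and $V=R^{25}$, and use~\eqref{eq:fourier}.

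Otherwise, let $h$ be a shortest nonzero vector of $\mathcal B$ with $\norm{h^\dagger\eta}\le R^{-20}$, and take $V=R^{13}$. Genericity gives $h_2\ne0$. If $k\in\mathcal B\cap\ZZ h$, then $\norm{k^\dagger\eta}\le R^{-18}$, so $|\varphi(k)-1|=O(R^{-5})$. By~\eqref{eq:fourier}, it remains to show that $\norm{k^\dagger\eta}\ge R^{-8}$ for every other $k\in\mathcal B$.

If $k$ is not parallel to $h$, then $h_2k-k_2h=(j,0)$ with $0<|j|\le2R^4$. Genericity gives
\begin{align*}
R^{-5}<\norm{j\eta_1}\le R^2\norm{k^\dagger\eta}+R^{-18},
\end{align*}
which implies the claim.

If $k$ is parallel to $h$, write $h=lh'$ and $k=l'h'$, where $h'$ is primitive, $l\ge1$, and $l$ does not divide $l'$. Then $h'^\dagger\eta=i/l+\vartheta$ for an integer $i$ and a real $\vartheta$ with $|\vartheta|\le R^{-20}/l$. The integers $i$ and $l$ are coprime, since otherwise $h/\gcd(i,l)$ would contradict the minimality of $h$. Hence $\norm{k^\dagger\eta}\ge1/l-R^{-18}\ge R^{-8}$. \qed

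\section{Proof of Lemma~\ref{lem:plant}}
\label{app:plant}

The batches are independent, so $\EE[F^2]$ is a product over batches. Fix one batch. Under the white signal, the $n$ coordinates of the sum in~\eqref{eq:relation} are independent given $\rho$, and each has the law of $\mathrm{Bin}(N,\frac12)-N/2$. Coordinate $l$ must equal $0$ or $1$, which has probability
\begin{align*}
p_l=\sqrt{2/(\pi N)}\,\big(1+O(1/N)\big),
\end{align*}
whatever $\rho$ is. Let $\rho'$ be an independent copy of $\rho$, and let $p_l(\rho,\rho')$ be the probability that coordinate $l$ meets its constraint for both vectors. The second moment of the density of the batch is
\begin{align}
\label{eq:second}
\EE_{\rho,\rho'}\prod_{l=1}^n\frac{p_l(\rho,\rho')}{p_l^2}.
\end{align}

Call $(\rho,\rho')$ \emph{typical} if $|\rho^\dagger\rho'|\le N^{3/4}$ and each of the two supports has at least $N/8$ indices outside the other. By Hoeffding's inequalities, a pair is atypical with probability $\exp(-\Omega(\sqrt N))$. Each ratio in~\eqref{eq:second} is at most $1/p_l=O(\sqrt N)$. Since $N=2n^5$, atypical pairs contribute $\exp(-\Omega(n^{5/2}))$.

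The difference of two independent fair bits has characteristic function $\cos^2(\pi\xi)$ at frequency $\xi\in\TT$. Fourier inversion gives
\begin{align*}
p_l(\rho,\rho')\le\int_{[-1/2,1/2]^2}\prod_{j=1}^N\cos^2\big(\pi(\rho_j\xi+\rho_j'\xi')\big)\,d\xi\,d\xi' .
\end{align*}
For a typical pair, the integrand is at most $2^{-N/8}$ if $|\xi|>1/4$ or $|\xi'|>1/4$. Elsewhere we use $\cos^2(\pi x)\le\exp(-\pi^2x^2)$ for $|x|\le1/2$, and extend the resulting Gaussian integral to $\RR^2$. This yields
\begin{align*}
p_l(\rho,\rho')\le\frac{1}{\pi\sqrt{N^2/4-(\rho^\dagger\rho')^2}}+2^{-N/8}\le p_l^2\,\big(1+O(N^{-1/2})\big).
\end{align*}
So~\eqref{eq:second} is at most $1+O(nN^{-1/2})$. Multiplying over the $n$ batches gives $\EE[F^2]\le1+O(n^2N^{-1/2})=1+O(n^{-1/2})$. Since $\EE[F^2]\ge(\EE F)^2=1$, the lemma follows. \qed

\end{document}
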